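# The Noise Threshold and the Exact Accuracy of Reconstructing Point Sets from Distance Distributions

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how much noise the turnpike and beltway problems tolerate, and how accurately they can be solved. We take $N$ uniformly random points on a segment or loop of unit length, and add independent Gaussian noise of standard deviation $\sigma$ to every unassigned distance. Existing recovery guarantees stop at noise of order $N^{-2}$, where different distances begin to be confused. We prove that consistent recovery is possible if and only if $\sigma=o(1/N)$. Between these two scales, the optimal squared error per point is asymptotically $VN\sigma^3$, where $V=2\sqrt\pi/\zeta(3/2)$ on the loop and $V$ is an explicit integral on the segment. For the turnpike problem, a polynomial-time algorithm reaches the threshold and comes arbitrarily close to the optimal constant. Huang and Dokmanić proposed the mutual information $I$ between a point and a distance as a heuristic measure of difficulty. Our results show that recovery is possible exactly when $I\to\infty$, and that between the two scales the optimal squared error has order $\sigma^2e^{-I}$.

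## I. Introduction

This paper concerns the recovery of $N$ points in one dimension from noisy pairwise distances, when we are not told which distance belongs to which pair. On a line this is the turnpike problem, and on a loop it is the beltway problem [2]. They arise in partial digestion of DNA, peptide sequencing and spectral estimation [1].

On a domain of unit length there are two natural noise scales. Neighbouring *distances* are about $N^{-2}$ apart, and neighbouring *points* are about $N^{-1}$ apart. Once $\sigma\gg N^{-2}$, each measurement could have come from about $N^2\sigma$ different pairs, so looking for the assignment is hopeless. We show that the points can nevertheless be found all the way up to the second scale, and we compute the best possible accuracy.

### A. Related Work

The noisy turnpike problem is NP-hard in the worst case [4]. For random points, Skiena and Sundaram [3] found that backtracking becomes infeasible beyond a relative error of order $N^{-2}$. Huang and Dokmanić [1] avoid assignments by matching distance distributions. They prove local convergence without noise, and their experiments use uniform points and Gaussian noise with $\sigma<N^{-2}$. We take the model and the distribution-matching viewpoint from their paper.

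Elder et al. [5], [6] develop optimization methods and a deterministic guarantee for bounded noise. Connelly et al. [7] recover random points from distances known to polynomially many bits. On a grid with $M$ sites, Jaganathan et al. [8] recover $O(M^{1/2-\epsilon})$ random points without noise and $O(M^{1/4-\epsilon})$ with noise. Since $M$ plays the role of $1/\sigma$, this is again the $N^{-2}$ barrier. For periodic data, Elser et al. [9] observe running times exponential in $N^2/M$.

### B. Uniqueness and Stability

Generic configurations are determined by their exact distances [10]. Ghosh and Rigollet [11] prove local stability for collision-free and for symmetric sparse signals. Zhang and Zhang [12] consider signals on a prescribed random support. They prove generic local stability up to sparsity $M^{1-\epsilon}$ and quantitative stability up to order $\sqrt M$. The information lost by permuting a sample is studied in [13], [14]. We know of no earlier determination of the noise threshold for either problem, or of the optimal error above the $N^{-2}$ barrier.

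### C. Our Approach and Paper Outline

Sections II and III state the theorems and describe the estimators. Each first finds a coarse solution and then refines it. Section IV gives the matching lower bound, and Section V concludes. The lemmas are proved in the Appendix.

Several ingredients have precedents. Our starting step is the intersection step of [8]. Correlating distances with known points is the superposition method of crystallography [15], and growing a solution from a boundary resembles spatial coupling [16]. We control the reuse of data through short descriptions, as in [17], [18], combined with decoupling [19].

## II. The Noisy Turnpike Problem

**Problem 1 (Noisy Turnpike).** Let $u_1,\dots,u_N$ be independent and uniform on $[0,1]$. Reconstruct them from the multiset $\{|u_i-u_j|+w_{ij}:i<j\}$, where the $w_{ij}$ are independent $\mathcal N(0,\sigma^2)$ variables and $\sigma=\sigma_N$ is known.

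An estimator, possibly randomized, returns $N$ points $\hat u_i$. We write "w.h.p." for "with probability tending to one". An estimator is *consistent* if, for some $\delta_N=o(1/N)$, w.h.p. there are an isometry $g$ and a permutation $\pi$ with $|g\hat u_{\pi(i)}-u_i|\le\delta_N$ for all but $o(N)$ indices. Its *risk* is

$$R_L=\mathbb E\min_{g,\pi}\frac1N\sum_{i=1}^N\min\Big\{\frac{|g\hat u_{\pi(i)}-u_i|^2}{N\sigma^3},\,L\Big\}.$$

The cap $L$, customary in asymptotic efficiency theory, discounts a vanishing fraction of gross errors. Put

$$\kappa=\frac1{2\pi}\int_{\mathbb R}\frac{\omega^2\,d\omega}{e^{\omega^2}-1}=\frac{\zeta(3/2)}{4\sqrt\pi},\qquad J(u)=\kappa\log\frac1{u(1-u)},\qquad V=\int_0^1\frac{du}{J(u)}.$$

**Theorem 1.**

1. *If $N\sigma\to0$, a polynomial-time estimator is consistent. If $\liminf N\sigma>0$, no estimator is consistent.*
2. *Suppose $N\sigma\to0$ and $N^2\sigma\to\infty$, and let $\epsilon>0$. There is an $L$ such that every estimator has $\liminf R_L\ge V-\epsilon$. There is a polynomial-time estimator with $\limsup R_L\le V+\epsilon$ for every $L$.*

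With known assignments the squared error is about $\sigma^2/N$. Losing the assignments therefore costs a factor asymptotic to $VN^2\sigma$.

From now on we measure lengths in units of $\sigma$. The noise has the standard normal density $\varphi$, the domain has length $M=1/\sigma$, and we set

$$p=N/M,\qquad m=Np.$$

Unless stated otherwise, $p\to0$ and $m\to\infty$. In particular $N\ge1/p$ and $M\le N^2$. The target squared error is $Vp$.

We write $x$ for the counting measure of the true points, $y$ for that of a set $Y$, $\check\mu$ for the reflection of $\mu$, and $\hat\mu(\omega)=\int e^{-i\omega t}d\mu(t)$. Running times count arithmetic operations. Since $M\le N^2$, the integrals, zeros and convex programs below can be computed in polynomial time to any inverse-polynomial accuracy, which suffices.

**Definition 1.** A *coarse solution* is a set $Y\subset[0,M]$, computed from the distances, whose points are at least $1$ apart and which has the following property for some constant $c>0$. W.h.p. an isometric copy of $Y$ can be matched to the true points with errors at most $p^c$, leaving at most $p^cN$ points of either set unmatched.

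### A. Growing a Coarse Solution from the Two Ends

Call $z=M-d$ the *depth* of a measured distance $d$. Small depths come from points near opposite ends, and there are few enough of them to be assigned. Known points near one end then act as a filter that detects ten times as many points near the other end.

We fix the following objects.

- A smooth even function $k$ supported in $[-1,1]$, with $\int k=0$, scaled so that $K=k*k*\varphi$ has $K(0)=1$.
- Constants $D\ge1$ and $0<c_1\le\frac12$ with $|K|\le\frac1{100}$ outside $[-D,D]$ and $K\ge\frac78$ on $[-c_1,c_1]$.
- A smooth $T:\mathbb R\to[0,1]$, equal to $0$ below $\frac12$ and to $1$ above $\frac34$.
- A smooth $\chi:\mathbb R\to[0,1]$, equal to $1$ on $[\frac12,\frac52]$ and supported in $[\frac14,\frac{11}4]$.
- A large constant $B$.

**Algorithm 1 (Coarse turnpike solution).**

1. Set $a=p^{-11/10}$. In this step use only depths below $2.9a$, and write $s\approx t$ if $|s-t|<\frac12p^{-1/10}$. Let $z_1<z_2$ be the two smallest depths. Select each depth $z^*\in(z_1,2.1a]$ for which some depth $z'$ satisfies $z'-z^*\approx z_2-z_1$. For each selected $z^*$, find the pairs of depths with $z'-z\approx z^*-z_1$, and average $z'-z$ over the $\lfloor pa/2\rfloor$ pairs with smallest $z$. Let $Y$ be the set of averages that lie in $[a,2a]$.
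2. While $10a\le Mp^{1/10}$, replace $Y$ by $\mathrm{Stage}(Y,a,20a)$ and $a$ by $10a$.
3. Return $\mathrm{Stage}(Y,a,M-10a)$.

The procedure $\mathrm{Stage}(Y,a,A)$ is as follows, with $n=pa$.

- Clip the modulus of $\hat k\hat y$ at $B\sqrt n$, invert the Fourier transform, and multiply by $\chi(\cdot/a)$. Call the result $f$, and put $\psi=k*f/n$.
- Let $F(t)=\sum_z\psi(z-t)$, summed over all depths. Let $\Theta=T(F)$ on $[10a,A]$ and $\Theta=0$ elsewhere.
- Mark the integers $j$ with $\int_j^{j+1}\Theta\ge c_1/2$. Select a maximal $10D$-separated set of marked integers. For each one, return the centroid of $\Theta$ on $[j-4D,j+4D]$.

**Lemma 1.** *Algorithm 1 returns a coarse solution.*

### B. Refining the Point Locations

The same refinement serves both problems. For the turnpike let $r=1$ and $\rho(t)=1-t$, and work on a circle of length $M'=3M$. For the beltway let $r=2$, $\rho=1$ and $M'=M$. Kernels are periodized. Let

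$$\mu=\frac1r\sum_d(\delta_d+\delta_{-d}),$$

summed over the measured distances.

Choose a real odd function $\lambda$ such that $\hat\lambda$ is smooth and compactly supported away from $0$. Normalize it so that $\Lambda=\lambda*\varphi$ has $\Lambda'(0)=1$, and put $\kappa_\lambda=(\|\lambda\|_2^2-\|\Lambda\|_2^2)^{-1}$. By Plancherel's identity, $\kappa_\lambda\to\kappa$ when $\hat\lambda$ is proportional to

$$\frac{i\omega e^{-\omega^2/2}}{1-e^{-\omega^2}}$$

times an even cutoff increasing to $1$. Choose $0<z_0\le\frac14$ with $\Lambda'\ge\frac12$ on $[-2z_0,2z_0]$.

For a measure $\nu$, define $[\nu]_l^l=\frac1{M'}\sum_\omega|\hat\nu(\omega)|^l$, summed over the frequencies of the circle in the support of $\hat\lambda$. Divide $[0,M]$ into $q$ equal blocks, with $q=1$ for the beltway. A subscript $s$ restricts a point set to block $s$. Put

$$v_s(u)=\frac{q^2}{r\kappa_\lambda}\int_{(s-1)/q}^{s/q}\rho(|u-t|)\,dt,\qquad J_{q,\lambda}(u)=\sum_{s=1}^q\frac1{v_s(u)}.$$

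**Algorithm 2 (Refinement of a coarse solution $Y$).** Take $c\le\frac14$ as in Definition 1, and let $\varepsilon=p^{c/4}$.

1. Choose a grid with mesh of order $p^{c/2}$ and a uniformly random offset. A bar denotes rounding to this grid.
2. For each $s$, find a real measure $\tau_s$ on the grid satisfying the convex constraints
$$\|\tau_s-\bar y_s\|_1\le\varepsilon N,\qquad[\tau_s-\bar y_s]_2^2\le\varepsilon N,\qquad[\tau_s]_8\le\sqrt N\log(1/p).$$
Round its masses independently and without bias to neighbouring integers, obtaining $\nu_s$.
3. For each $a\in\bar Y$, subtract $\delta_a$ from the measure of its own block. This gives measures $\nu_s^a$ with sum $\nu^a$. Find a zero $t_{a,s}\in[a-z_0,a+z_0]$ of
$$G_s^a=\big(\lambda*\mu+(N-1)\Lambda-\Lambda*\nu^a*\check\nu^a\big)*\nu_s^a.$$
Take $t_{a,s}=a$ if the endpoint values have the same sign.
4. Let $\theta_s$ be the median over $a$ of $t_{a,s}-t_{a,1}$. For each $a$, return the average of the numbers $t_{a,s}-\theta_s$ with weights proportional to $1/v_s(a/M)$. Add or delete points to have exactly $N$.

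**Lemma 2.** *After a suitable isometry and relabeling of the output, the empirical distribution of $\big(u_i/M,(\hat u_i-u_i)/\sqrt p\big)$ converges in probability to the law of $\big(u,Z/\sqrt{J_{q,\lambda}(u)}\big)$. Here $u$ is uniform on $[0,1]$ and $Z$ is an independent standard normal variable.*

## III. The Noisy Beltway Problem

**Problem 2 (Noisy Beltway).** Let $u_1,\dots,u_N$ be independent and uniform on a loop of unit length. Reconstruct them from the multiset of all $N(N-1)$ clockwise distances, each with independent $\mathcal N(0,\sigma^2)$ noise.

**Theorem 2.** *Apart from the running times, Theorem 1 holds for Problem 2, with $J(u)=2\kappa$ and $V=2\sqrt\pi/\zeta(3/2)$.*

A loop has no ends to start from, so we match distance distributions globally. Return to units of $\sigma$. Fix an even Schwartz function $k_0\ge0$ whose Fourier transform is nonnegative and supported in $[-1,1]$. Periodize it, and scale it so that $K_0=k_0*\varphi$ has $K_0(0)=1$. Let $\bar k=O(1/M)$ be its mean.

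Fix a grid with mesh of order $p$. Call a multiset $Y$ of $N$ points *admissible* if

- $\frac1M\sum_{0<|\omega|\le1}|\hat y(\omega)|^6\le N^3\log(1/p)$, and
- every unit interval contains at most $Np^{1/5}$ of the numbers $a\pm b$, where $a,b$ are distinct members of $Y$.

Among admissible multisets on the grid, we maximize

$$Q(Y)=\sum_dh_Y(d),\qquad h_Y(z)=\sum_{a\ne b}\big(k_0(z-a+b)-\bar k\big).$$

This is the correlation between the measured distance distribution and that of $Y$, after smoothing and centering.

**Lemma 3.** *Take a maximizer and delete each point that has another within distance $2$. The result is a coarse solution.*

## IV. Analysis of Accuracy and Difficulty of Recovery

### A. Lower Bounds and Proof of the Theorems

In both problems,

$$J(u)=r\kappa\int_0^1\frac{dt}{\rho(|u-t|)}.\tag{1}$$

**Lemma 4.** *Let $\mathcal I(u)$ be the Fisher information about $u_i$, at $u_i=u$, contained in the unassigned distances and all the other points. Then $p\,\mathcal I(u)\le J(u/M)+o(1)$, uniformly for $u/M$ in compact subsets of $(0,1)$.*

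**Lemma 5.** *If $L\ge\ell^2>0$, every estimator satisfies*

$$\liminf R_L\ge\frac1{1+\ell^2/L}\int_0^1\frac{du}{J(u)+4\pi^2/\ell^2}.$$

*Proof of Theorems 1 and 2.* Lemma 5 gives the lower bound in part 2. Lemmas 1–3 give an estimator with $\limsup R_L\le\int_0^1du/J_{q,\lambda}(u)$. This integral can be made arbitrarily close to $V$, by (1) and dominated convergence, because $J_{q,\lambda}\ge r\kappa_\lambda$.

For part 1 we use the original units. If $N\sigma\to0$, add noise to reach the level $\max(\sigma,N^{-3/2})$. A coarse solution, padded or trimmed to $N$ points, is then consistent.

Conversely, suppose $\liminf N\sigma>0$ and some estimator is consistent with tolerance $\delta_N$. Define $\sigma'$ by $N\sigma'=\max(\sqrt{N\delta_N},N^{-1/2})$. Part 2 applies to $\sigma'$, and $\delta_N^2=o(N\sigma'^3)$. Given data at level $\sigma'$, add noise to reach level $\sigma$ and run the estimator. This gives $R_L\to0$ for every $L$, a contradiction. ∎

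### B. Mutual Information

Following [1], quantize the domain with step $\sigma$. Let $\mathsf X$ be a randomly chosen point of the configuration, and let $\mathsf Y$ be its distance to an independently chosen point.

Counting possible values gives $H(\mathsf Y)\le\log(M+2)$ and $H(\mathsf Y\mid\mathsf X)\le\log N$. Two independent copies of $\mathsf Y$ agree with expected probability $O(1/M+1/N^2)$. Two copies that share $\mathsf X$ agree with expected probability $O(1/M+1/N)$. Entropy is at least minus the logarithm of the collision probability. Hence, for $N^{-2}\ll\sigma\ll N^{-1}$,

$$I=I(\mathsf X;\mathsf Y)=\log\frac1{N\sigma}+O_P(1).$$

The same bounds show that $I\to\infty$ for smaller $\sigma$, and that $I=O_P(1)$ when $N\sigma$ is bounded below. So consistent recovery is possible exactly when $I\to\infty$. Between the two scales, the optimal squared error has order $\sigma^2e^{-I}$.

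## V. Conclusion

For random points, the noise limit in both problems is set by the spacing of the points rather than the spacing of the distances. Between the two scales, a typical point can be located as accurately as if all the others were known.

These results are asymptotic and allow $o(N)$ misplaced points. We have not tested the algorithms numerically, and we make no claim about gradient descent. Our beltway estimator takes exponential time. Whether polynomial time suffices on the loop at $\sigma=N^{-2+\epsilon}$ remains open.

## Appendix A. Preliminaries

Symbols introduced in an appendix are local to it. The letter $C$ denotes constants, and $\|\cdot\|$ is the $L^2$ norm. We use the inequalities of Hoeffding, Bernstein, Bennett, Rosenthal and Efron–Stein [21], together with four facts.

**(F1) Fourier moments.** Let $x_W$ count the points in an interval of length $O(a)$, and let $n=pa\ge1$. Then $\hat x_W(\omega)$ has mean $O(p/|\omega|)$. By Rosenthal's inequality its $2l$-th central moment is $O(n^l)$. The same holds after independent thinning or perturbation of the points, and, at bounded frequencies, after rounding to a fine grid. On the whole loop the mean vanishes at such frequencies when $\omega\neq0$.

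**(F2) Suprema.** If $\hat f$ is supported in a fixed bounded set, then $\sum_I\sup_I(f^2+f'^2)\le C\|f\|^2$ over any partition into intervals of length between $\frac12$ and $1$. This follows from Sobolev's inequality on each interval and Plancherel's identity.

**(F3) Pair sums.** Let $W$ be a union of at most two intervals of length $O(a)$, and let $n=pa$. Suppose $h$ is bounded, vanishes outside $W^2$, and has bounded $L^1$ norm in each variable, uniformly in the other. Then every cumulant of $\sum_{i\ne j}h(u_i,u_j)$ is $O(np)$.

Indeed, only tuples of pairs that form a connected graph contribute. There are $O(N^v)$ tuples with $v\ge2$ vertices. Their joint cumulants are combinations of products of moments. Keeping a spanning forest in each moment bounds each product by $O(aM^{-v})$, since together the forests have at least $v-1$ edges. The total is $O(ap^2)=O(np)$.

Thus the $2l$-th central moment is $O(np+(np)^l)$. If $n\ge p^{-1/10}$, then $a\le n^{11}$. Markov's inequality with $l=24$ and a union bound show that, with probability $1-O(1/n)$,

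$$\text{every unit interval contains }O(np+n^{3/4})\text{ numbers }u_i\pm u_j\text{ with }i\ne j\text{ and }u_i,u_j\in W.\tag{2}$$

In particular, every unit interval then contains $O(\sqrt n)$ of the points in $W$.

**(F4) One-sided bound.** A sum of independent variables, each bounded by $b$ in absolute value, is at least its mean minus $Cb$ with probability at least $\frac14$. This follows from the Berry–Esseen theorem if the standard deviation exceeds a large multiple of $b$, and from Chebyshev's inequality otherwise.

## Appendix B. Proof of Lemma 1

Put $\delta=1/100$ and $\varepsilon=p^{1/240}$. At scale $a$, a point is *old* if it is within $3a$ of an end, and *fresh* otherwise. Let $\mathcal F$ be generated by the old indices, their positions, and the noise on old–old pairs. Given $\mathcal F$, the fresh points are independent and uniform on $(3a,M-3a)$, with intensity at most $2p$.

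Given a choice of a *near* end, let $\alpha_j$ be the distance of $u_j$ from it, and let $\beta_j=M-\alpha_j$. Call $Y$ *valid* at scale $a$ if its points are at least $1$ apart and the following holds for some near end and some $|h|\le\varepsilon a$. The set $Y+h$ can be matched to $\{\alpha_j\}\cap[a,2a]$ with errors at most $\eta$, leaving at most $\eta n$ points of either set unmatched. The small constant $\eta$ is chosen in Step 3.

**Step 1) The start.** Let $\alpha_{(1)}<\alpha_{(2)}<\cdots$ and $\beta_{(1)}<\beta_{(2)}<\cdots$ be the distances of the old points from their respective ends. Let $z_{ij}$ be the noisy depth $\alpha_{(i)}+\beta_{(j)}$, and put $H=p^{-1/10}$.

Consider the nonzero integer combinations of these distances whose coefficients have absolute sum at most $8$. The probability that one lies in $[-H,H]$ is $O(n^8H/a)=O(p^{1/5})$. W.h.p. all noise terms in the $z_{ij}$ are smaller than $H/100$, and all depths below $2.9a$ are among the $z_{ij}$ (see Step 2). Then the depths are correctly ordered. Moreover, a relation $z'-z\approx z'''-z''$ holds exactly when it holds identically in the $\alpha_{(i)}$ and $\beta_{(j)}$.

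Name the ends so that $z_1=z_{11}$ and $z_2=z_{12}$. The selected depths $z^*$ are then the $z_{i1}$. The pairs found for $z_{i1}$ are the $(z_{1j},z_{ij})$, and w.h.p. all $j\le n/2$ occur. So each average is $\alpha_{(i)}-\alpha_{(1)}$ plus a Gaussian error of variance $O(1/n)$. Since $\alpha_{(1)}=O_P(1/p)=o_P(\varepsilon a)$, the set $Y$ is valid w.h.p., with $h=\alpha_{(1)}$.

**Step 2) Independence.** We analyze a run in which some pairs are omitted:

- The start uses only old points at opposite ends.
- Every stage omits old–old pairs.
- A stage with $A=20a$ uses only pairs with one point within $30a$ of each end.

An omitted old–old pair affects a stage only if its noise exceeds $4a$ in size. The other omitted pairs have true depth $s\ge3a$, with intensity $O(p^2s)$, and matter only if their noise exceeds $s/30$. So the modification changes the output at scale $a$ with probability $O(e^{-a})$. In the modified run, the input $Y$ at each scale is $\mathcal F$-measurable.

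**Step 3) The filter.** The Fourier transform of $\chi(\cdot/a)$ has bounded $L^1$ norm. Hence, with constants depending on $B$,

$$|\hat\psi|\le C|\hat k|/\sqrt n.\tag{3}$$

The function $\psi$ is supported in $[0,3a]$ and has two vanishing moments. By (3), both $\psi$ and its compactly supported primitive $\Psi$ have squared $L^2$ and $L^\infty$ norms $O(1/n)$.

Let $x_W$ count the $\alpha_j$ in $[a,2a]$, and put

$$U=\frac1{2\pi}\int\big(|\hat k\hat x_W|-B\sqrt n\big)_+^2.$$

The fourth moment in (F1) gives $\mathbb EU\le Cn/B^2$, with $C$ independent of $B$.

Now $U$ is the squared distance from $k*x_W$ to a convex set. Let $U^j$ be its value without point $j$. If $\alpha_j\in[a,2a]$, then $U-U^j=\langle\vartheta,k(\cdot-\alpha_j)\rangle+O(1)$, where $\|\vartheta\|^2=4U^j$ and $\vartheta$ does not depend on $u_j$. Otherwise $U=U^j$. Efron–Stein therefore gives $\operatorname{Var}U=O(n)$.

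So outside an $\mathcal F$-measurable event of probability $O(n^{-1/2})$, we have $U\le Cn/B^2$, there are $O(n)$ old points, they satisfy (2), and $x_W$ has mass $n+O(n^{3/4})$. Assume this, and assume that $Y$ is valid.

Validity and (2) give $\|(k*y)(\cdot-h)-k*x_W\|^2\le C\eta n+o(n)$. Clipping is a contraction in $L^2$, and $\chi(\cdot/a)=1$ on the support of $(k*x_W)(\cdot+h)$. Hence

$$\|f(\cdot-h)-k*x_W\|\le C\big(\sqrt\eta+1/B+o(1)\big)\sqrt n,\tag{4}$$

with $C$ independent of $B$ and $\eta$. Define

$$g(s)=\sum_{\alpha_j\le3a}(\psi*\varphi)(\alpha_j-s),\qquad\tilde g(s)=\sum_{\beta_j\le3a}(\psi*\varphi)(\beta_j-s).$$

If $f(\cdot-h)$ were equal to $k*x_W$, then $g(s)$ would be $n^{-1}\sum_{j,l}K(\alpha_j-\alpha_l-s+h)$, with $\alpha_l\in[a,2a]$. By (2) this is $K(s-h)+o(1)$ uniformly, and likewise $\tilde g$ would be $o(1)$.

By (2) again, the old points at either end, convolved with $k$, have $L^2$ norm $O(\sqrt n)$. Choose $B$ large and $\eta$ small. Then (4) with Cauchy–Schwarz gives the first two bounds below, and (3) gives the third:

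$$|g-K(\cdot-h)|\le\delta,\qquad|\tilde g|\le\delta,\qquad\|g\|+\|\tilde g\|\le C.\tag{5}$$

**Step 4) Mean error of a stage.** Let $b=T\circ g$. This function is supported in $[h-D,h+D]$ and equals $1$ on $[h-c_1,h+c_1]$. With $v$ ranging over fresh points, put

$$\Delta(t)=\Theta(t)-\min\Big\{1,\sum_vb(t-\beta_v)\Big\},\qquad Z=\int_{10a}^A\Delta^2.$$

Let $R=A/a$ and $\theta^2=pR^2+R/\sqrt n$. In the last stage $R\le10p^{-1/10}$ and $n\ge p^{-9/10}/10$. In the others $R=20$ and $n\ge p^{-1/10}$. So always $\theta=O(p^{1/40})$. We claim that

$$\mathbb E[Z\mid\mathcal F]\le C\theta pA.\tag{6}$$

For this computation we restore all pairs that contain a fresh point. As in Step 2, this has an exponentially small effect. We also ignore the exponentially small tails produced by convolution with $\varphi$.

Fix $t\in[10a,A]$, let $g_0=g\mathbf 1_{[h-D,h+D]}$, and write

$$F(t)=\sum_vg_0(t-\beta_v)+E_1+E_2+E_3,\qquad E_1=\sum_v\big[(g-g_0)(t-\beta_v)+\tilde g(t-\alpha_v)\big].$$

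Here $E_2$ is the contribution of the old–fresh pairs minus its mean over the noise, and $E_3$ is the contribution of the fresh–fresh pairs.

By (5), the terms of $E_1$ are independent and bounded by $3\delta$, with total variance $O(p)$. The mean is $O(p)$ because $\int g=\int\tilde g=0$. Bennett's inequality gives $\mathbb P(|E_1|>\frac14)\le2(Cp)^{1/(30\delta)}=O(p^2)$.

Given the positions, $E_2$ is a sum of independent centered terms of size $O(n^{-1/2})$. Its variance is at most $\sum_vS_v$, where $S_v$ sums $(\psi^2*\varphi)(\text{true depth}-t)$ over the old partners of $v$. The $S_v$ are independent, and their means add up to $O(p)$. Each is $O(n^{-1/2})$, since a unit interval contains $O(\sqrt n)$ old points. Hence $\mathbb EE_2^4\le C(p^2+p/\sqrt n)$.

Write $E_3=\sum H_{vv'}$ over fresh pairs. Integrating over $v'$ gives

$$\mathbb E[H_{vv'}\mid u_v]=-\frac{(\Psi*\varphi)(\alpha_v+3a-t)+(\Psi*\varphi)(\beta_v+3a-t)}{M-6a}.$$

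Since $\int\Psi=0$, the mean of $E_3$ vanishes. The linear part of its Hoeffding decomposition has terms of size $O(p/\sqrt n)$ and variance $O(p^3/n)$. The degenerate kernel $H^\circ$ satisfies

$$N^2\mathbb E(H^\circ)^2\le CpR,\qquad N\mathbb E[(H^\circ_{vv'})^2\mid u_v]\le Cp/n,\qquad(H^\circ)^2\le C/n.$$

In its fourth moment, only multigraphs with no vertex of degree one contribute. These are a quadruple edge, two double edges, a triangle with a doubled edge, and a four-cycle. The inequality $2|st|\le s^2+t^2$ reduces the last two cases to two double edges. So $\mathbb EE_3^4\le C(p^2R^2+pR/n)$, and altogether $\mathbb E(E_2+E_3)^4\le Cp\theta^2$.

Now count the $v$ with $|t-h-\beta_v|\le D$.

- There are two or more with probability $O(p^2)$.
- If there is none, $\Delta(t)\neq0$ requires $E_1+E_2+E_3>\frac12$, which has probability $O(p\theta^2)$.
- If there is exactly one, then $|\Delta(t)|\le C|E_1+E_2+E_3|$. This case has probability $O(p)$, so $E_2+E_3$ contributes $O(p\theta)$ to $\mathbb E\Delta(t)^2$ by Cauchy–Schwarz. By independence, the terms of $E_1$ from the other points contribute $O(p^2)$. The point's own term $\tilde g(t-\alpha_v)$ contributes $O(p)$ in total after integration over $t$.

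This proves (6).

**Step 5) Concentration.** Let $A=20a$. Group each fresh position with the noise on its pairs with old points and with fresh points of smaller index. Given $\mathcal F$, these groups are independent. Let $Z^v$ be $Z$ computed without point $v$. Efron–Stein gives

$$\operatorname{Var}(Z\mid\mathcal F)\le\sum_v\mathbb E[(Z-Z^v)^2\mid\mathcal F].$$

Only points within $30a$ of an end matter. Suppose $\beta_v\le30a$; the other case is symmetric. The contribution of $v$ to $F$ is

$$G_v(t)=\sum_{\alpha_j\le30a}\psi(\beta_v+\alpha_j-w_{jv}-t).$$

Taylor's formula gives $Z-Z^v=\langle\vartheta,G_v\rangle+O(1+\|G_v\|^2)$. Here $\vartheta$ is bounded, is supported in $[10a,20a]$, and does not depend on $u_v$ or on the noise at $v$.

Let $\gamma(\omega)=\hat k(\omega)\sum_je^{-i\omega(\alpha_j-w_{jv})}$, summed over $j\ne v$ with $\alpha_j\le30a$. By (3), $\|G_v\|^2\le C\|\gamma\|^2/n$. By Plancherel and Hölder, using $\|\vartheta\|^2+\|\hat\vartheta\|_\infty\le Ca$,

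$$\int\langle\vartheta,G_v\rangle^2d\beta_v\le\frac Cn\int|\gamma|^2|\hat\vartheta|^2\le\frac Cn\|\gamma\|_{44}^2\,a^{1+1/22}.$$

By (F1), $\mathbb E\|\gamma\|_{44}^2=O(n)$ and $\mathbb E\|\gamma\|^4=O(n^2)$. Since $a\le n^{11}$, we obtain $\mathbb E\operatorname{Var}(Z\mid\mathcal F)=O(n^{3/2})$. Chebyshev's inequality with deviation $n^{7/8}$, together with (6), gives

$$Z\le Cp^{1/80}pA=C\varepsilon^3pA\tag{7}$$

outside an event of probability $O(n^{-1/4})$. In the last stage, (7) holds w.h.p. by (6) and Markov's inequality.

**Step 6) Extracting points.** Put $t_v=\beta_v+h$. Call $v$ *good* if $t_v$ lies in $[10a,A]$, is farther than $30D$ from its endpoints and from every other $t_{v'}$, and satisfies $\int_{|t-t_v|\le20D}\Delta^2\le\varepsilon^2$.

For good $v$, some integer within $D+1$ of $t_v$ is marked, and no integer at distance between $D+1$ and $19D$ is marked. So exactly one integer within $D+1$ of $t_v$ is selected. The returned centroid is $\beta_v+h^*+O(\varepsilon)$, where $h^*$ is the centroid of $b$ and $|h^*-h|\le D$.

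Apply (2) to the points with $\beta_v\le2A$. With (7), it shows that only $O(\varepsilon pA)$ points $t_v$ within $D+1$ of $[10a,A]$ are not good. Any other selected integer $j$ is either within $D+1$ of such a point or has $\int_j^{j+1}\Delta^2\ge c_1^2/4$. So there are $O(\varepsilon pA)$ of them. Finally, with probability $1-O(1/(\varepsilon n))$, only $O(\varepsilon n)$ of the $\beta_v$ lie within $2\varepsilon a$ of an endpoint of $[10a,A]$.

Thus an intermediate output is valid at scale $10a$, with the ends exchanged and with shift $-h^*$. The failure probabilities are $O(n^{-1/4})$ along a geometric sequence starting at $n=p^{-1/10}$, so their sum tends to zero. The last stage leaves out only $O_P(p^{1/10}N)$ further points near the ends. This proves the lemma with $c=1/250$. ∎

## Appendix C. Proof of Lemma 2

**Step 1) A short description of the errors.** Apply the isometry of Definition 1 to $Y$, to its blocks and to the grid. The algorithm commutes with this operation, and the grid offset remains uniform and independent of everything else. In the turnpike case, $Y\subset[0,M]$ forces the isometry to be within $O(p^cM)$ of the identity or of the reflection of $[0,M]$. After renumbering the blocks, only $O_P(p^cN)$ matched pairs lie in different blocks.

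A matched pair rounds to different grid points with probability $O(p^{c/2})$. Also $[\nu]_2^2\le C\sum_I|\nu|(I)^2$ over unit intervals, and only $O_P(m)$ pairs of true points lie within distance $2$. So $\|\bar x_s-\bar y_s\|_1$ and $[\bar x_s-\bar y_s]_2^2$ are $O_P(p^{c/2}N)$. Together with (F1), this shows that $\bar x_s$ satisfies the constraints w.h.p., with room to spare.

Put $\Delta_s=\nu_s-\bar x_s$. Random rounding preserves the expected $\ell_1$ distance to the integer measure $\bar y_s$, and has total variance at most $\varepsilon N$. Hence w.h.p.

$$\|\Delta_s\|_1\le\sqrt\varepsilon N,\qquad[\Delta_s]_2^2\le\sqrt\varepsilon N,\qquad[\Delta_s]_8\le2\sqrt N\log(1/p).$$

This has two consequences. By interpolation, $[\Delta_s]_6=o_P(\sqrt N)$. Also, w.h.p. $\Delta=(\Delta_s)_s$ lies in a family $\mathcal C$ that depends only on the grid and has size $\exp O(\sqrt\varepsilon N\log(1/p))=e^{o(N)}$.

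**Step 2) Decomposition.** For an index set $S$, a superscript $S$ restricts the true points to $S$. Put $\nu_s^S=\bar x_s^S+\Delta_s$ and $\nu^S=\sum_s\nu_s^S$. We can write

$$\mu=\frac1r\sum_{i\ne j}\sum_{l\le r}\delta_{u_i-u_j+w_{ij}^l},\qquad w_{ji}^l=-w_{ij}^l,$$

where the $w^l_{ij}$ with $i<j$ are independent standard normals, independent of the positions. Let $\xi^S$ be the contribution to $\lambda*\mu$ of the pairs inside $S$, minus its mean over the noise.

For all but $o_P(N)$ indices $i$, the point $a=\bar u_i$ belongs to $\bar Y$ and is assigned to the correct block. For such $i$, with $S=\{1,\dots,N\}\setminus\{i\}$,

$$G_s^a(u_i+z)=(\Lambda*\nu_s^S*\check x^S)(z)+(\xi^S*x_s^S)(u_i+z)+\Phi_i^S(z).\tag{8}$$

The remainder is defined for every $S\not\ni i$ by $\Phi_i^S(z)=\Phi_1(u_i+z)+\Phi_2(2u_i+z)+\Phi_3(z)$, where

$$\Phi_1=\xi^S*(\nu_s^S-x_s^S)+\Lambda*(x^S*\check x^S-\nu^S*\check\nu^S)*\nu_s^S,\qquad\Phi_2=\Lambda*\nu_s^S*x^S.$$

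The term $\Phi_3(z)$ is the following sum minus its mean over the $w_{ij}^l$, computed with $\Delta$ held fixed:

$$\frac1r\sum_{j\in S}\sum_{l\le r}\Big[(\lambda*\nu_s^S)(z+u_j-w_{ij}^l)+(\lambda*\nu_s^S)(2u_i+z-u_j+w_{ij}^l)\Big].$$

**Step 3) The remainder is negligible.** Write $|\Phi|=\sup_{|z|\le1/2}|\Phi(z)|$, and fix $\gamma>0$. First let $S$ be an independent random subset of constant density. Condition on $S$, the grid, and the positions and noise inside $S$.

For each *fixed* $\Delta\in\mathcal C$, the functions $\Phi_i^S$ with $i\notin S$ are independent and identically distributed. Let $\pi(\Delta)$ be the conditional probability that $|\Phi_i^S|>\gamma\sqrt{Nm}$. By Hoeffding's inequality and $|\mathcal C|=e^{o(N)}$, w.h.p. the number of such $i$ is at most $N\pi(\Delta)+o(N)$, simultaneously for all $\Delta\in\mathcal C$.

Let $\Gamma$ be the largest number of true points in a unit interval. Counting close pairs gives $\Gamma=O_P(\sqrt m)$. Use (F2) for $\Phi_1$ and $\Phi_2$. For $\Phi_3$, use Sobolev's inequality and the independence of its terms. This gives

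$$\gamma^2Nm\,\pi(\Delta)\le\frac CM\big(\|\Phi_1\|^2+\|\Phi_2\|^2\big)+C\Gamma[\nu_s^S]_2^2.\tag{9}$$

Now insert the actual $\Delta$. By (F1), $[x_s^S]_6=O_P(\sqrt N)$. The mesh tends to zero, so $[\bar x_s^S-x_s^S]_6=o_P(\sqrt N)$, and Step 1 then gives $[\nu_s^S-x_s^S]_6=o_P(\sqrt N)$. Given the positions, each Fourier coefficient of $\xi^S$ is a sum of $O(N^2)$ independent bounded centered terms, so $[\xi^S]_4=O_P(N)$.

Plancherel and Hölder give $\|\Phi_1\|^2=o_P(N^3)$ and $\|\Phi_2\|^2=O_P(N^2)$. Since $N^3/M=Nm$, (9) shows that $\pi(\Delta)=o_P(1)$. So only $o_P(N)$ indices $i\notin S$ have $|\Phi_i^S|>\gamma\sqrt{Nm}$.

To pass to the full index set, give each index one of four colours, independently and uniformly. For $A\subset\{1,2,3,4\}$, let $S_A$ be the set of indices with colour in $A$. With $\Delta$ held fixed, each term of $\Phi_i^S$ involves at most three indices of $S$. Therefore

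$$\sum_A(-1)^{|A|}\Phi_i^{S_A\setminus\{i\}}=0.$$

If the remainder in (8) exceeds $15\gamma\sqrt{Nm}$, then $|\Phi_i^{S_A\setminus\{i\}}|>\gamma\sqrt{Nm}$ for some proper subset $A$. This $A$ can be chosen without looking at the colour of $i$, so $i\notin S_A$ with probability at least $\frac14$. Apply the previous paragraph to the fifteen proper subsets. It follows that, for a uniformly random index $i$, the remainder in (8) is $o_P(\sqrt{Nm})$.

**Step 4) The zeros.** Put $n=N/q$ and $P_s=\Lambda*\nu_s*\check x$. The first term of (8) differs from $P_s$ by at most $C([\nu_s]_2+[x]_2+1)=O_P(\sqrt N)$.

Replacing $\nu_s$ by $x_s$ changes $P_s$ and its derivative by $o_P(N)$. On $[-\frac12,\frac12]$, the off-diagonal terms of $\Lambda*x_s*\check x$ and of its derivative total $O_P(m)$. Hence $P_s/n\to\Lambda$ in $C^1[-\frac12,\frac12]$, in probability. So $P_s$ has a unique zero $\beta_s=o_P(1)$ in $[-2z_0,2z_0]$. This zero does not depend on $i$.

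Let $W_{i,s}(z)$ be the second term of (8). By (F2), $\mathbb E\sup_{|z|\le1/2}(W_{i,s}^2+W_{i,s}'^2)=O(Nm)$. Since $\sqrt{Nm}=N\sqrt p=o(N)$, for a random $i$ the required sign change occurs w.h.p. Every zero is $u_i+\beta_s+O_P(\sqrt p)$, and linearizing gives

$$t_{a,s}=u_i+\beta_s-W_{i,s}(0)/n+o_P(\sqrt p).\tag{10}$$

**Step 5) Asymptotic normality.** For a measurement $e$ with true signed difference $b_e$ and noise $w_e$, let $\zeta_e(d)$ be

$$\frac1r\big[\lambda(d-b_e-w_e)+\lambda(d+b_e+w_e)\big]$$

minus its mean over $w_e$. Then $W_{i,s}(0)=\sum_e\sum_j\zeta_e(u_i-u_j)$, where $e$ avoids $i$ and $j\ne i$ ranges over block $s$. Given the positions, the summands for different $e$ are independent and bounded by $C\Gamma=o_P(\sqrt{Nm})$.

Let $\vartheta(t)=(1+|t|)^{-2}$, with $|t|$ measured on the circle. The conditional covariance of $\zeta_e(u_i-u_j)$ and $\zeta_e(u_{i'}-u_{j'})$ is bounded in size by

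$$C\sum_{\pm,\pm}\vartheta(u_i-u_j\pm b_e)\,\vartheta(u_{i'}-u_{j'}\pm b_e).$$

This has expectation $O(M^{-2})$ unless $\{i,j\}=\{i',j'\}$. For $i\neq i'$, integrate over $u_i$ and $u_{i'}$, starting with one that appears in only one factor. For $i=i'$, integrate over $u_i$ and then over $u_j$, whose coefficient is odd. The case $(i',j')=(j,i)$ has expectation $O(1/M)$. So for given $i,i'$, all terms with $(i,j)\ne(i',j')$ total $O_P(m^2)=o_P(Nm)$.

For the diagonal terms, note that $\int\operatorname{Var}\lambda(t-w)\,dt=1/\kappa_\lambda$. By (F3), in $L^1$,

$$\sum_e\operatorname{Var}\zeta_e(u_i-u_j)=\frac{m\,\rho(|u_i-u_j|/M)}{r\kappa_\lambda}+o(m).$$

Measurements involving $j$ contribute only $O(p)$ on average. Summing over $j$, the conditional variance of $W_{i,s}(0)/(n\sqrt p)$ is $v_s(u_i/M)+o_P(1)$.

Now apply Lindeberg's theorem to two distinct indices jointly. The vectors $\big(u_i/M,(W_{i,s}(0)/(n\sqrt p))_s\big)$ converge to independent copies of $\big(u,(\sqrt{v_s(u)}Z_s)_s\big)$, with independent standard normals $Z_s$. So their empirical distribution converges in probability.

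By (10) and the symmetry of this limit, $\theta_s=\beta_s-\beta_1+o_P(\sqrt p)$. The weighted average therefore estimates $u_i+\beta_1$ with limiting normalized variance $1/J_{q,\lambda}(u)$. Translating by $-\beta_1$ finishes the proof. ∎

## Appendix D. Proof of Lemma 3

Put $\Gamma=Np^{1/5}$ and $K^\circ=K_0-\bar k$. By (F1) and (2), the true set $X$ and its rounding $\bar X$ are admissible w.h.p. We work on this event.

**Step 1) Removing the noise.** The mean of $Q(Y)$ over the noise is

$$Q_0(Y)=\frac1M\sum_{\omega\ne0}\hat K_0(\omega)\big(|\hat x|^2-N\big)\big(|\hat y|^2-N\big).$$

For admissible $Y$ we have $\|h_Y\|_\infty\le C\Gamma$. The variance of $Q(Y)$ is at most $C\Gamma\|h_Y\|^2\le C\Gamma N^2\log(1/p)$. By Bernstein's inequality, a deviation of $p^{1/20}N^2$ has probability $\exp(-\Omega(Np^{-1/10}/\log(1/p)))$. There are only $\exp O(N\log(1/p))$ candidates, so w.h.p. none deviates that much.

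Next, $\mathbb EQ_0(X)=N(N-1)(1-\bar k)$. Put $P_\omega=|\hat x(\omega)|^2-N$. The expectation $\mathbb EP_\omega^2P_{\omega'}^2$ counts index tuples whose exponents cancel, so each index must occur at least twice. If $\omega\ne\pm\omega'$, tuples with four distinct indices must cancel within each frequency, and the count is $N^4+O(N^3)$. Hence $\operatorname{Var}Q_0(X)=O(N^3+N^4/M)=O(N^3)$.

By Hölder's inequality, rounding changes $Q_0(X)$ by $O_P(pN^2)$. So w.h.p. the maximizer $Y$ satisfies

$$Q_0(Y)\ge N^2(1-3p^{1/20}).\tag{11}$$

**Step 2) Overlaps.** Let $\nu_\pm=\sum_{j}\sum_{a\in Y}\delta_{u_j\mp a}$. Regard them as one measure $\nu$ on two disjoint loops, partitioned into cells of length between $\frac12$ and $1$. We claim that any union $G$ of $R$ cells satisfies

$$\nu(G)\le N+CR^2Np^{1/10}.\tag{12}$$

Call a point *isolated* if no other point of its set is within distance $2$. The squared cell counts of the non-isolated points of $X$ add up to $O(\Gamma)$, and the squared cell counts of $Y$ add up to $O(N)$. By Cauchy–Schwarz, the non-isolated points of $X$ contribute $O(Np^{1/10})$ to each cell of $\nu$. The same holds with $X$ and $Y$ exchanged.

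Let $d_i$ be the number of pairs $(a,\pm)$ for which $u_i\mp a$ lies in $G$ on the corresponding loop. Consider two such pairs for the same isolated point, falling in two prescribed cells. Then $a+a'$ or $a-a'$ lies in a prescribed interval of length $2$, and the pairs determine $i$. By admissibility, $\sum d_i(d_i-1)\le CR^2\Gamma$ over isolated points. Since $d\le1+d(d-1)$, (12) follows.

Put $\varepsilon=p^{1/50}$, and call a cell *heavy* if its mass exceeds $\varepsilon N$. By (12), there are $O(1/\varepsilon)$ heavy cells, and no cell has mass above $2N$. From now on, $G$ is the union of the cells within $1/\varepsilon$ of a heavy cell. Then (12) and the decay of $K_0$ give

$$\sum_id_i=\nu(G)\le N(1+C\varepsilon),\qquad K_0*\nu\le C\varepsilon N\ \text{ outside }G.\tag{13}$$

Define

$$v_i=\sum_{j\ne i}\sum_{a,b\in Y}K^\circ(u_i-u_j-a+b).$$

Let $v_i^\circ$ be the same sum restricted to $u_i-a\notin G$ on the first loop and $u_i+b\notin G$ on the second. For fixed $a$, the sum of $K_0(u_i-u_j-a+b)$ over all $j,b$ is $(K_0*\nu_+)(u_i-a)$. For fixed $b$, the sum over all $j,a$ is $(K_0*\nu_-)(u_i+b)$. Put $O^*=\max K_0*\nu$. Since $K_0\ge0$,

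$$v_i\le v_i^\circ+d_iO^*,\qquad\sum_iv_i\ge Q_0(Y)-CpN^2.\tag{14}$$

**Step 3) Small overlaps cannot explain the correlation.** Put $\gamma=\varepsilon^{1/4}$. Call $i$ *bad* if $v_i^\circ\ge\gamma N$ and $d_i\le p^{-1/2}$. We show that w.h.p. at most $\sqrt\gamma N$ indices are bad.

Independently, let $S$ contain each index with probability $\frac12$, and let $Y'$ and $Y''$ each contain every member of $Y$ with probability $\gamma$. Define

$$F(t)=\sum_{j\in S}\sum_{a\in Y',\,b\in Y''}K^\circ(t-u_j-a+b),\qquad\mathcal T=\{F\ge\gamma^3N/4\}.$$

Fix a bad $i$, and subsample the sum $v_i^\circ$ in three rounds. By (13), the total for each fixed $a$ is $O(\varepsilon N)$ in size. So is the total for each fixed $b$, even after $a$ is restricted to $Y'$. Two applications of (F4) leave a sum of at least $\gamma^3N-C\varepsilon N$, with probability at least $1/16$.

By the symmetry between $S$ and its complement, restricting $j$ keeps half of this with probability at least $\frac12$. Independently, $i\notin S$ with probability $\frac12$. The terms excluded from $v_i^\circ$ lower $F(u_i)$ by at most $d_iN^2\bar k\le C\sqrt pN$. Since $\varepsilon=\gamma^4$,

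$$\mathbb P(i\notin S,\ u_i\in\mathcal T\mid X,Y)\ge1/64.\tag{15}$$

On the other hand, Plancherel, Hölder and admissibility give $\mathbb E[\|F\|^2\mid X,Y]\le CN^3\log(1/p)$. So outside an event of probability $O(\gamma)$, we have $|\mathcal T|\le\sqrt pM$ and $|Y'|,|Y''|\le2\gamma N$.

Now condition only on $S$ and the points indexed by $S$. There are $\exp O(\gamma N\log(1/p))$ pairs of grid multisets of size at most $2\gamma N$, and each pair determines a set $\mathcal T$. Fix one with $|\mathcal T|\le\sqrt pM$. The remaining points are independent and uniform. The probability that $C_1\gamma N$ of them lie in $\mathcal T$ is at most

$$\big(e\sqrt p/(C_1\gamma)\big)^{C_1\gamma N}\le p^{C_1\gamma N/4}.$$

For a large constant $C_1$, the union over all pairs has probability at most $e^{-\gamma N}\le\gamma$. Comparing with (15), the expected number of bad indices is $O(\gamma N)$. Markov's inequality proves the claim.

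**Step 4) One overlap is almost complete.** Let $\mathcal B$ consist of the bad indices and those with $d_i>p^{-1/2}$. Then $|\mathcal B|\le2\sqrt\gamma N$. Let $F_{\rm all}$ be $F$ without subsampling. Since $K^\circ$ is positive definite, $v_i\le F_{\rm all}(u_i)$. Cauchy–Schwarz over cells and (F2) give

$$\sum_{i\in\mathcal B}v_i\le C(|\mathcal B|+\Gamma)^{1/2}\|F_{\rm all}\|\le C\gamma^{1/4}N^2\sqrt{\log(1/p)}.$$

For all other indices $v_i^\circ<\gamma N$. Combining (11), (13) and (14), we obtain $O^*\ge N(1-p^c)$ for a small constant $c>0$.

Let the maximum be attained at $s$. By (12), the $\nu$-mass within $1/\varepsilon$ of $s$ is at most $N(1+C\varepsilon)$. The rest contributes $O(\varepsilon N)$ to $O^*$. Also $1-K_0(z)\ge C^{-1}\min(z^2,1)$. So the mass within $p^{c/3}$ of $s$ is at least $N-O(p^{c/3}N)$.

Discard the $O(Np^{1/10})$ contributing pairs that involve a non-isolated point of $X$ or $Y$. The remaining pairs form the required matching between $X$ and $s\pm Y$. ∎

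## Appendix E. Proofs of the Lower Bounds

### A. Proof of Lemma 4

Write the measurements as $y_e=b_e+w_e$, and call $e$ *tagged* if it involves $i$. Let $\mathcal D$ be generated by the positions and the multiset of measurements. The score is $\mathbb E[\sum\pm w_e\mid\mathcal D]$, summed over tagged $e$, with signs determined by the positions. So whenever $\mathbb E[V_e-w_e\mid\mathcal D]=0$ for all tagged $e$,

$$\mathcal I(u)\le\mathbb E\Big(\sum\pm V_e\Big)^2.\tag{16}$$

We construct such $V_e$ by spreading $w_e$ over nearby measurements. If $e\ne f$ and $A$ is integrable and antisymmetric, then

$$\mathbb E\Big[\frac{A(y_e,y_f)}{\varphi(y_e-b_e)\varphi(y_f-b_f)}\,\Big|\,\mathcal D\Big]=0,\tag{17}$$

because $A$ integrates to zero against every bounded symmetric function.

**Step 1) A variational problem.** Fix a small $\eta>0$. Put $I_0=[-\eta,\eta]$ and $\chi_0(y)=y\varphi(y)$. In the Hilbert space $L^2(\varphi(y-b)\,db\,dy)$, consider

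$$H_0=\frac{\mathbf 1_{I_0}(b)}{|I_0|}\frac{\chi_0(y)}{\varphi(y-b)},\qquad H_{I,I',\chi}=\Big(\frac{\mathbf 1_I(b)}{|I|}-\frac{\mathbf 1_{I'}(b)}{|I'|}\Big)\frac{\chi(y)}{\varphi(y-b)}.$$

Here $I,I'$ are disjoint bounded intervals, and $\chi$ is bounded, has compact support and has integral zero.

Suppose $H'$ is orthogonal to every $H_{I,I',\chi}$. Then its averages in $b$ over any two intervals differ by a constant in $y$. So $H'(b,y)=\lambda(y)+\tau(b)$ for some functions $\lambda$ and $\tau$. Put $\Lambda=\lambda*\varphi$. The Hermite expansion gives

$$\|H'\|^2\ge\int\operatorname{Var}\lambda(b+w)\,db=\sum_{l\ge1}\frac{\|\Lambda^{(l)}\|^2}{l!}=\frac1{2\pi}\int|\widehat{\Lambda'}(\omega)|^2\,\frac{e^{\omega^2}-1}{\omega^2}\,d\omega.$$

By Fourier inversion and Cauchy–Schwarz, $\langle H_0,H'\rangle^2=\Lambda'(0)^2\le\kappa\|H'\|^2$. So the squared distance from $H_0$ to the span of the $H_{I,I',\chi}$ is at most $\kappa$. Choose a finite sum

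$$H=H_0+\sum_lH_{I_l,I_l',\chi_l}\quad\text{with}\quad\|H\|^2\le\kappa+\eta,$$

and choose $R$ so that all its intervals lie in $[-R,R]$.

**Step 2) Construction of $V_e$.** Let the tagged measurement $e$ join $i$ and $j$, and put $m_e=m\rho(b_e/M)$, which has order $m$. Its *helpers* are the measurements involving neither $i$ nor $j$. In this step we measure all $b_f$ and $y_f$ relative to $b_e$. Let $n_I$ be the number of helpers with $b_f\in I$, and put

$$\langle\chi\rangle_I=\frac1{n_I}\sum_{b_f\in I}\frac{\chi(y_f)}{\varphi(y_f-b_f)}.$$

Given the positions, this has mean $\int\chi$ and variance $O(1/n_I)$. Define

$$V_e=\langle\chi_0\rangle_{I_0}+w_e\big(1-\langle\varphi\rangle_{I_0}\big)+\sum_l\Big(\langle\chi_l\rangle_{I_l}\langle\varphi\rangle_{I_l'}-\langle\varphi\rangle_{I_l}\langle\chi_l\rangle_{I_l'}\Big).\tag{18}$$

By (17), $\mathbb E[V_e-w_e\mid\mathcal D]=0$, and this remains true if the last sum is dropped.

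Suppose the true distance of $e$ is farther than $R$ from $0$ and $M$. Then the helpers have intensity $(1+o(1))m_e$ on $[-R,R]$. By (F3), with probability $1-o(1)$, every $n_I$ in (18) is $(1+o(1))m_e|I|$, and

$$\sum_f\int H(b_f,y)^2\varphi(y-b_f)\,dy=m_e\big(\|H\|^2+o(1)\big).$$

On this event, $V_e$ is the sum of three parts:

- the linear statistic $m_e^{-1}\sum_fH(b_f,y_f)$;
- the term $w_e(1-\langle\varphi\rangle_{I_0})$, which is orthogonal to it and has variance at most $(e^{\eta^2}-1)/n_{I_0}$;
- an error with second moment $o(1/m)$.

So, given the positions, $\mathbb EV_e^2\le(\kappa+3\eta)/m_e$.

If this event fails but $n_{I_0}\ge\eta m_e$, keep only the first two terms of (18). Their second moment is $O(1/m)$. In all remaining cases take $V_e=w_e$. The event $n_{I_0}<\eta m_e$ has probability $O(m^{-2})$, by the fourth moment in (F3). The true distance is within $R$ of $0$ or $M$ with probability $O(1/M)=o(1/m)$.

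**Step 3) Summation.** Given the positions, the $V_e$ are centered, and $V_e,V_{e'}$ are independent when $|b_e-b_{e'}|>2R$. Let $k_e$ count the tagged $e'\ne e$ with $|b_e-b_{e'}|\le2R$. The right side of (16) is then at most $\sum_e\mathbb E[(1+k_e)V_e^2]$.

We have $\mathbb Ek_e^2=O(p)$ and $\mathbb E[k_e\mid u_j]=O(1)$. Splitting into the cases of Step 2, and using Cauchy–Schwarz on the event $n_{I_0}<\eta m_e$, gives

$$\mathbb E[k_eV_e^2]=O\big(p/m+\sqrt p/m+1/M\big)=o(1/m).$$

There are $r(N-1)$ tagged measurements. Hence

$$p\,\mathcal I(u)\le r(\kappa+3\eta)\int_0^1\frac{dt}{\rho(|u/M-t|)}+o(1).$$

Let $\eta\to0$ and use (1). ∎

### B. Proof of Lemma 5

**Step 1) Removing the permutation.** Delete every estimated point that has another within $\frac14$, and call the remaining set $Y$. Put

$$\ell_i(g)=\min\{\operatorname{dist}(u_i,gY)^2/p,\ \ell^2\}.$$

Take the optimal $g$ and $\pi$ in $R_L$, and suppose $u_i$ has no other true point within distance $1$. Then $\ell_i(g)$ is at most the cost of $u_i$, unless its partner lies within $\frac14$ of it and was deleted. In that case a second estimated point lies within $\frac12$ of $u_i$. That point is matched at distance at least $\frac12$, so it costs $L$, and it serves only one such $i$.

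The expected number of true points with a neighbour within distance $1$ is $O(Np)$. Therefore

$$\mathbb E\min_g\frac1N\sum_i\ell_i(g)\le(1+\ell^2/L)R_L+o(1).\tag{19}$$

**Step 2) Removing the isometry.** Only isometries that bring a point of $Y$ within distance $1$ of the domain matter. Restricting these to a net of mesh $1/N$ changes the minimum by $o(1)$. The net depends only on $Y$ and has polynomial size.

Let $S$ contain each index independently with probability $\frac12$, and let $g_S$ minimize $\sum_{i\in S}\ell_i(g)$ over the net. By Hoeffding's inequality, uniformly over the net, the sums over $S$ and over its complement both equal half the total up to $o_P(N)$. So the left side of (19) is at least

$$\frac2N\,\mathbb E\sum_{i\notin S}\ell_i(g_S)-o(1).$$

For $i\notin S$, the set $g_SY$ depends only on the distances, the other points, and independent randomness.

**Step 3) One point.** Reveal also $s_i=u_i+\vartheta$, where $\vartheta$ is independent and has density proportional to $\cos^2(\pi t/(\ell\sqrt p))$ on $|t|\le\ell\sqrt p/2$. Estimate $u_i$ by the point of $g_SY$ nearest to $s_i$, clipped to within $\ell\sqrt p/2$ of $s_i$. If $Y$ is empty, use $s_i$. Since the points of $Y$ are $\frac14$ apart, the squared error is at most $p\,\ell_i(g_S)$.

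The van Trees inequality [20] applies to an absolutely continuous model and a prior that vanishes at the endpoints of its support. It states that every estimator has mean squared error at least $1/(\mathbb E\mathcal I+\mathcal I_0)$, where $\mathcal I_0$ is the Fisher information of the prior. Given $s_i$ away from the ends of the domain, our prior has $\mathcal I_0=4\pi^2/(\ell^2p)$. By Lemma 4,

$$\mathbb E[\ell_i(g_S)\mid s_i,\ i\notin S]\ge\frac1{J(s_i/M)+4\pi^2/\ell^2+o(1)}.$$

Integrating over $s_i$ and using Fatou's lemma and (19) proves the lemma. ∎
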